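# A fully polynomial sampling method for optimal stopping and for single-storage stochastic programs with linear trading costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage stochastic linear programs with one storage variable, which can be bought and sold at linear prices with no limit on the rate. The data are bounded, may depend on the past in any way, and are available only through a conditional simulator. We give a sampling algorithm whose policy has expected cost within $\varepsilon$ of optimal, and whose work is polynomial in both $1/\varepsilon$ and the number of stages $T$. It rests on an estimator for optimal stopping problems and Dynkin games with payoffs in $[-1,1]$, which attains error $\varepsilon$ with $O(T^2\varepsilon^{-A})$ simulator calls. The exponent $A$ is very large, but it is an absolute constant.

## 1 Introduction

A conditionally sampled scenario tree grows exponentially with the number of stages [17]. The stochastic dual dynamic programming algorithm (SDDP) of Pereira and Pinto [13] avoids building such a tree. Philpott and Guan [14] studied the finite convergence of SDDP and its relatives when the random data are right-hand sides that are finitely supported and independent between stages. Rates are now known. For a fixed state dimension, and under Lipschitz assumptions, Leclère [10] improves on Lan [9] and bounds the iterations of randomly sampled SDDP by a polynomial in $T$ and $1/\varepsilon$.

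These guarantees depend on independence. Some dependent models can be accommodated by sharing cuts [7], adding state variables, or approximating the process by a Markov chain [12]. The model must then have a special form, or the effort grows with its dimension. It is natural to ask whether sampling can converge in polynomial time when nothing is assumed about the dependence.

The question is already difficult for optimal stopping, which is a stochastic linear program with one state variable. The closest result that we know is due to Goldberg and Chen [5]. Their algorithm needs only a simulator and is polynomial in $T$ for each fixed $\varepsilon$, but the degree of the polynomial is proportional to $1/\varepsilon$. For single-item inventory control with arbitrarily correlated demands, Levi, Pál, Roundy and Shmoys [11] obtain a policy within a factor of two of optimal.

We prove a bound that is polynomial in $T$ and $1/\varepsilon$ together, where $\varepsilon$ is an additive error. It covers optimal stopping and Dynkin games with bounded payoffs. It also covers single-storage programs with bounded data, linear trading prices, convex holding costs and no rate limits. We assume no Markov structure, density, smoothness or mixing. The degree of the polynomial is far too large for practical use, and we prove nothing about rate limits or several storage variables.

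Our starting point is a warning in [14]: a subsequence selected in hindsight need not be independent of the samples that follow it. We show that, in hindsight, only a few stages of a scenario matter. Selecting those stages directly would anticipate the future. Selecting them by tests on *resampled* futures does not, and it keeps their expected number small. We combine this with a recursion on the accuracy.

Section 2 defines the programs and expresses their cut slopes as values of stopping games. Section 3 constructs the algorithm and proves the bounds. Section 4 discusses the assumptions.

## 2 Storage programs and stopping games

Let $h_t$ be the history at stage $t=1,\dots,T$, with $h_1$ known. All state spaces are standard Borel and all data are measurable. The storage level before trading is $z=\gamma_tx_{t-1}+\omega_t$, where $x_0\in[0,1]$ is given. The stage problem is

$$
\begin{array}{rl}
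[LP_t]\quad Q_t(z,h_t)=\min & p_ty^+-r_ty^-+f_t(x_t)+\mathcal Q_{t+1}(x_t,h_t)\\
\text{subject to} & x_t=z+y^+-y^-,\quad y^+,y^-\ge 0,\\
& \underline x_t\le x_t\le \overline x_t,
\end{array}
$$

where $\mathcal Q_{T+1}\equiv0$ and

$$\mathcal Q_{t+1}(x,h_t)=E[Q_{t+1}(\gamma_{t+1}x+\omega_{t+1},h_{t+1})\mid h_t].$$

We make the following assumptions.

**(B1)** All data of stage $t$ are functions of $h_t$. Given any history $h_t$ already generated or observed, a simulator returns an independent draw of $h_{t+1}$ from its conditional distribution, together with its data.

**(B2)** $0\le\underline x_t\le\overline x_t\le1$, $\;0<\gamma_t\le1$ and $|\omega_t|\le1$.

**(B3)** $r_t\le p_t$. Both prices lie in $[-\Lambda,\Lambda]$, except that $p_t=+\infty$ may forbid buying and $r_t=-\infty$ may forbid selling. The function $f_t$ is convex and piecewise linear, and its values and slopes on $[0,1]$ lie in $[-\Lambda,\Lambda]$.

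**(B4)** $[LP_1]$ is feasible, and for $t\ge2$, $[LP_t]$ is feasible for every $x_{t-1}\in[\underline x_{t-1},\overline x_{t-1}]$.

*Work* counts simulator calls, evaluations of the data, uniform random numbers and operations on real numbers. The *error* of a random estimate is its root mean square error.

Write $\operatorname{clip}(y;a,b)=\min\{b,\max\{a,y\}\}$. This function is nondecreasing in each argument and 1-Lipschitz in the maximum norm. We use these facts, with backward induction, without further comment.

A *game* $G$ is a Markov chain $v_0,v_1,\dots$ with an interval $[a(v),b(v)]$ attached to each state. It has *range* $\rho$ if all intervals lie in $[-\rho,\rho]$. It has *length* $n$ if from every state it reaches a terminal state within $n$ steps. Each terminal state has a *hidden value* $\mu(v)$. Define

$$\mu(v)=E[\lambda(v_{t+1})\mid v_t=v]\quad(v\text{ not terminal}),$$

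$$\lambda(v)=\operatorname{clip}(\mu(v);a(v),b(v)),\qquad K(v)=\lambda(v)-\mu(v).$$

An algorithm can sample transitions and read intervals, but cannot read hidden values. The game is *closed* if $a=b=\mu$ at every terminal state.

In a closed game, $\lambda$ is the value of the stopping game of Dynkin [2], in which a maximizer may stop with payoff $a$ and a minimizer may stop with payoff $b$. Optimal stopping is the case where $b=\rho$ at all nonterminal states.

The next lemma is a discrete form of a known link between such games and control problems [8].

**Lemma 1** *Assume (B1)–(B4). Let $t<T$ and $\underline x_t\le x<\overline x_t$. The right derivative of $\mathcal Q_{t+1}(\cdot,h_t)$ at $x$ equals $-\mu(v_0)$ for a closed game of range $T\Lambda$ and length $T$ whose transitions take constant work.*

**Proof.** Primes denote right derivatives. Put $\pi_s=-Q_s'$ and $\pi_{T+1}=0$. Infimal convolution with the trading cost restricts slopes to $[-p_s,-r_s]$. Hence, for $\underline x_s\le z<\overline x_s$,

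$$\pi_s(z)=\operatorname{clip}\big(E[\gamma_{s+1}\pi_{s+1}(\gamma_{s+1}z+\omega_{s+1})\mid h_s]-f_s'(z);\,r_s,p_s\big).$$

Also $\pi_s(z)=p_s$ for $z<\underline x_s$, and $\pi_s(z)=r_s$ for $z\ge\overline x_s$, when these prices are finite. By induction the slopes are bounded, which justifies differentiating under the expectation.

Follow the uncontrolled level $z_t=x$, $z_s=\gamma_sz_{s-1}+\omega_s$. End the chain when $z_s$ first leaves $[\underline x_s,\overline x_s)$, or at a dummy stage $T+1$. By (B4) and $\gamma_s>0$, the price that applies at an exit is finite. Put

$$\Gamma_s=\gamma_{t+1}\cdots\gamma_s,\qquad F_s=\sum_{t<j<s}\Gamma_jf_j'(z_j),\qquad \lambda_s=\Gamma_s\pi_s(z_s)-F_s .$$

Then $\lambda_s$ is known when the chain ends, and before that

$$\lambda_s=\operatorname{clip}\big(E[\lambda_{s+1}\mid h_s];\ \Gamma_sr_s-F_s,\ \Gamma_sp_s-F_s\big).$$

All terminal values and finite endpoints lie in $[-T\Lambda,T\Lambda]$, so infinite endpoints can be replaced by $\pm T\Lambda$. The required derivative is $-E[\lambda_{t+1}\mid h_t]$. ■

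We shall stop games early, which creates terminal states with unknown values. To measure their influence, fix $B=25$. Let $\mu^\pm,\lambda^\pm$ be the values obtained when every hidden value is changed by $\pm B$. The *exposure* of $G$ is

$$X(G)=\max_\pm|\mu^\pm(v_0)-\mu(v_0)|.$$

A closed game has exposure zero. For $D>0$, let $\nu_D(G)$ be the first $t\ge1$ at which $v_t$ is terminal or $\sum_{s=1}^t|K(v_s)|\ge D$.

Let $\sigma\ge1$ be a stopping time, no later than the end of the chain. It may use auxiliary random draws that do not affect the transitions. To *truncate* $G$ at $\sigma$, we declare $v_\sigma$ terminal with hidden value $\mu(v_\sigma)$, adding to the state whatever is needed to determine $\sigma$. Truncation does not change $\mu$ or $\lambda$.

**Lemma 2** *Truncation at $\sigma$ increases the exposure by at most* $B\Pr[\sigma<\nu_D(G)]+B^2/D$.

**Proof.** By symmetry it suffices to treat the change $+B$. Use tildes for the truncated game and subscripts for evaluation at $v_t$. Put

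$$e_t=\tilde\lambda_t^+-\lambda_t,\qquad d_t=\tilde\lambda^+_t-\lambda^+_t.$$

Since $\mu^+\le\mu+B$, we have $0\le d_t\le e_t\le B$. The process $d_t$ is a submartingale up to $\sigma$, and it vanishes at terminal states of $G$.

Let $\zeta$ be the first $t\ge1$ with $e_t=0$ or $t=\sigma$. Let $H$ be the event that $e_\zeta>0$ and $v_\zeta$ is not terminal in $G$. Then

$$\tilde\mu^+(v_0)-\mu^+(v_0)=Ed_1\le Ed_\zeta\le B\Pr[H].$$

If $e_t>0$, then $\lambda_t<b(v_t)$ and $\tilde\lambda_t^+>a(v_t)$. Thus $K_t\ge0$ and $\tilde\lambda^+_t\le\tilde\mu^+_t$, which gives

$$e_t+|K_t|\le\tilde\mu_t^+-\mu_t .$$

The right side is the conditional mean of $e_{t+1}$ when $t<\sigma$, and equals $B$ when $t=\sigma$. Optional stopping gives

$$0\le Ee_1\le E\Big[e_\zeta-\sum_{1\le s<\zeta}|K_s|\Big]\le B-E\Big[1_H\sum_{s=1}^{\sigma}|K_s|\Big].$$

On $H\cap\{\sigma\ge\nu_D\}$ the last sum is at least $D$. Hence $\Pr[H]\le\Pr[\sigma<\nu_D]+B/D$. ■

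## 3 Convergence in polynomial time

### 3.1 Previous results

The random tree method [1] estimates $\mu(v_0)$ by drawing $J$ successors of every state and applying the recursion to sample means. In a closed game of range $\rho$ and length $n$, each level adds at most $\rho/\sqrt J$ to the error. The error is therefore at most $n\rho/\sqrt J$, and the work is of order $J^n$. Multilevel estimators [16, 18] improve the dependence on $\varepsilon$ for a fixed number of stages. The expansion in [5] replaces the $T$ levels of nesting by $O(1/\varepsilon)$ levels.

We use a random tree only after reducing the length and the range, in units of $\varepsilon$, to constants. Two ingredients of the reduction are borrowed. Subtracting a martingale from the payoffs comes from the dual methods of Rogers [15] and Haugh and Kogan [6]. Making many coarse recursive calls and few accurate ones is the principle of multilevel Monte Carlo [4] and multilevel Picard iteration [3].

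We call $G'$ an *$e$-reduction* of $G$ if the following hold.

1. Every state $v'$ of $G'$ carries a state $v$ of $G$, and the initial state carries the initial state.
2. A sampling procedure, the *offset query*, estimates $\mu(v)-\mu'(v')$ with error at most $e$ at every $v'$.
3. $X(G')\le X(G)+e$.

Reductions compose, and their errors add. A reduced game is never written down: we only give a procedure for sampling its transitions. Every call uses fresh random numbers, and all constants in $O(\cdot)$ are absolute.

### 3.2 Removing stages by resampling

Let $G$ have range $\rho$, let $L$ be a positive integer, and put $\delta=\rho/L$. Round each interval $[a(v),b(v)]$ outwards to multiples of $\delta$, obtaining $[\alpha(v),\beta(v)]$. The following procedure is applied to each state $v$ visited after the initial one.

**Marking Algorithm**

1. If $v$ is terminal, mark it. Otherwise draw $m=8L$ independent continuations of the chain from $v$.
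2. A continuation passes the *lower test* if it reaches a later state with $\alpha\ge\alpha(v)$ without first visiting a state with $\beta<\alpha(v)$. It passes the *upper test* if it reaches a later state with $\beta\le\beta(v)$ without first visiting a state with $\alpha>\beta(v)$.
3. Mark $v$ if some continuation fails a test. Discard the continuations.

Let $q(v)$ be the probability of marking $v$. The *thinned game* $G'$ has the states and hidden values of $G$, and the intervals $[\alpha,\beta]$. One transition of $G'$ runs $G$ until the next marked state.

**Lemma 3** *The following hold for any choice of hidden values.*

*(a) At every state, $|\mu'-\mu|\le5\delta/4$ and $|\lambda'-\lambda|\le5\delta/4$.*

*(b) If $|K(v)|\ge5\delta$, then $1-q(v)\le\exp(-2|K(v)|/\delta)$.*

*(c) Let $0<D\le\rho$. The expected number of marks up to time $\nu_D(G)$ is $O(L^3)$, and $E\nu_D(G')=O(L^3)$.*

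**Proof.** For nonterminal $v$, let $\phi^-(v)$ and $\phi^+(v)$ be the probabilities that one continuation fails the lower and upper tests. Then

$$1-q\le(1-\phi^\pm)^m,\qquad q\le m(\phi^-+\phi^+).$$

Define $\lambda^\circ=q\lambda'+(1-q)\mu'$, the thinned value before the mark is decided. Then $\mu'(v)$ is the mean of $\lambda^\circ$ after one transition of $G$. Put $e=2\rho/m=\delta/4$.

(a) We first show by backward induction that

$$\alpha(v)-e\le\lambda^\circ(v)\le\beta(v)+e. \tag{1}$$

This is clear at terminal states. Otherwise put $\theta=\alpha(v)$ and run $G$ from $v$ until the lower test is decided.

Every intermediate state has $\beta\ge\theta$, and so has $\lambda^\circ\ge\min\{\mu',\theta\}$. By Jensen's inequality, $\min\{\lambda^\circ,\theta\}$ is a supermartingale from the first successor of $v$ until the test is decided. If the test is passed, its final value is at least $\theta-e$, by induction. In any case its final value is at least $\theta-2\rho$. Therefore

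$$\mu'(v)\ge\theta-e-2\rho\phi^-(v)=\theta-e\,(1+m\phi^-(v)). \tag{2}$$

Since $\lambda'(v)\ge\theta$,

$$\lambda^\circ(v)\ge\theta-e\,(1-\phi^-)^m(1+m\phi^-)\ge\theta-e.$$

The upper bound in (1) is symmetric.

Let $\bar\mu,\bar\lambda$ be the values of $G$ with rounded intervals and no thinning. We claim that $\lambda^\circ\ge\bar\lambda-e$. The two values agree at terminal states. If $\bar\lambda(v)=\alpha(v)$, the claim is (1). Otherwise $\bar\lambda=\min\{\bar\mu,\beta\}$, while $\lambda^\circ\ge\min\{\mu',\beta\}$ and $\mu'\ge\bar\mu-e$ by induction.

By symmetry $|\lambda^\circ-\bar\lambda|\le e$, so $|\mu'-\bar\mu|\le e$. Rounding changes values by at most $\delta$, which proves (a).

(b) Terminal states have $q=1$. Suppose that $v$ is not terminal and $K(v)\ge5\delta$. Then $\alpha(v)\ge\mu(v)+K(v)-\delta$. By (2) and (a),

$$2\rho\phi^-(v)\ge K(v)-5\delta/2\ge K(v)/2.$$

Thus $m\phi^-\ge2K/\delta$, and $1-q\le\exp(-m\phi^-)$ gives the result. Negative $K$ is symmetric.

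(c) Run $G$ with marks. Let $\nu$ be either $\nu_D(G)$ or the time of mark number $\nu_D(G')$. In both cases we must bound the number of marks up to $\nu$.

Split each step in two, revealing first the state and then its mark. Define a process $Y$ as follows. In the first case $Y=\lambda(v_t)$. In the second case $Y=\lambda^\circ(v_t)$ before the mark is revealed, and afterwards $Y=\lambda'(v_t)$ if $v_t$ is marked and $Y=\mu'(v_t)$ if it is not.

In both cases $|Y|\le\rho$, and $Y$ satisfies the bounds in (1) when a state is revealed. The absolute conditional drifts of $Y$ between times 1 and $\nu$ sum to less than $D$.

The event $\{t\le\nu\}$ is determined before the mark at $t$. Hence the expected number of marks up to $\nu$ is at most

$$1+m\,E\sum_{1\le t\le\nu}\big(\phi^-(v_t)+\phi^+(v_t)\big),$$

where the sum is over nonterminal states. By the Markov property, the expected sum equals the expected number of tests at times $t\le\nu$ that are failed by the *actual* continuation of the chain.

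Fix a grid value $\theta$. Let $t_1<\dots<t_j\le\nu$ be the times with $\alpha=\theta$ at which the actual continuation fails the lower test. Between $t_i$ and $t_{i+1}$ there must be a state with $\beta\le\theta-\delta$. So $Y$ makes at least $j-1$ upcrossings of $[\theta-3\delta/4,\theta-\delta/4]$ by time $\nu$.

As in Doob's upcrossing inequality, sum the increments of $Y$ from each time it falls to the bottom of this interval until it next reaches the top, stopping at $\nu$. The sum is at least $(j-1)\delta/2-2\rho$, and its mean is at most $D$. Thus $Ej\le1+6L$.

There are $2L+1$ grid values and two tests, and $m=8L$. This proves (c). ■

**Lemma 4 (Shortening)** *Let $u\ge2$ be an integer, and let $G$ have range $u^{11}$ and length $n$. Then $G$ has an $O(1/u)$-reduction of range $u^{11}$ and length $u^{37}$. Its offset query returns zero, and each of its transitions uses $O(u^{12}n^2)$ transitions of $G$ and other operations.*

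**Proof.** Thin $G$ with $L=u^{12}$, so that $\delta=1/u$. Apply Lemma 3(a) to the original hidden values and to those changed by $\pm B$. It shows that $\mu$ and the exposure change by $O(1/u)$.

Now truncate the thinned game after $u^{37}$ steps, and take $D=u$. By Lemma 3(c) and Markov's inequality, truncation precedes $\nu_D(G')$ with probability $O(1/u)$. Lemma 2 bounds the further increase in exposure by $O(1/u)$. ■

### 3.3 Reducing the range

The length in Lemma 4 depends only on the range. We now reduce the range, using a coarse estimator of $\mu$. We stop the chain before $\lambda$ has drifted far from a martingale, and then subtract that martingale.

**Lemma 5 (Narrowing)** *Let $u\ge6$ be an integer, and let $G$ have range $u^{11}$ and length $u^{37}$. Suppose that an estimator $\hat\mu$ of $\mu$ has error at most $u$ at every state. Then $G$ has an $O(1/u)$-reduction of range $5u^{10}$ and length $u^{37}$. Each transition and each offset query of the reduction uses $u^{O(1)}$ transitions of $G$, calls to $\hat\mu$ and other operations.*

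**Proof.** Set

$$\rho=u^{11},\quad R=u^{10},\quad L=u^2,\quad\delta=u^9,\quad N=u^7,\quad D=u.$$

The estimator $\hat\lambda=\operatorname{clip}(\hat\mu;a,b)$ lies in $[-\rho,\rho]$ and has error at most $u$.

*The stopping rule.* Run $G$ and mark its states using $L$, but do not remove any state. For nonterminal $v$ define

$$k(v)=\lambda(v)-E[\lambda(\text{next marked state})\mid v].$$

By Lemma 3(a), the expectation here is within $5\delta/2$ of $\mu(v)$. Hence

$$|k(v)-K(v)|\le3\delta. \tag{3}$$

Estimate $k(v)$ by $\hat\lambda(v)$ minus the average of $\hat\lambda$ at the ends of $\rho^2$ fresh runs to the next mark. This estimate $\hat k$ has error at most $u+u+1\le3u$.

At each marked nonterminal state, compute $\hat k$ and toss a coin that stops the chain with probability $\min\{1,|\hat k|/R\}$. Stop in any case at the $N$th mark or at a terminal state. Call the resulting time $\sigma$, and truncate $G$ there.

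*The exposure.* Write $\nu=\nu_D(G)$, and let $\tau_1<\tau_2<\cdots$ be the times of the marks in the untruncated chain. By Lemma 3(c), $\Pr[\tau_N<\nu]=O(1/u)$.

On $\{\tau_i<\nu\}$, split the increment defining $k(v_{\tau_i})$ at time $\nu$. This shows that $k(v_{\tau_i})$ is the conditional mean, at time $\tau_i$, of

$$\sum_{\tau_i\le t<\min\{\tau_{i+1},\nu\}}K(v_t)\;+\;1_{\{\nu\le\tau_{i+1}\}}\,(1-q(v_\nu))\,k(v_\nu),$$

where the last term is zero if $v_\nu$ is terminal. By (3) and Lemma 3(b), $(1-q)|k|\le8\delta$ everywhere. The events $\{\tau_i<\nu\le\tau_{i+1}\}$ are disjoint, so

$$E\sum_{\tau_i<\nu}|k(v_{\tau_i})|\le D+8\delta.$$

A coin therefore stops the chain before $\nu$ with probability at most

$$(D+8\delta+3uN)/R=O(1/u).$$

By Lemma 2, truncation increases the exposure by $O(1/u)$.

*The martingale.* For a state $s$ of the truncated game, carrying the state $v$ of $G$, define

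$$M(s)=E[\hat\lambda(v_\sigma)\mid s].$$

This is exactly a martingale, whatever the bias of $\hat\lambda$. At terminal states, $|M-\lambda|\le u$. We claim that

$$|\mu(v)-M(s)|\le2R\quad\text{at every nonterminal }s. \tag{4}$$

Start the chain at $s$, and now let $\tau_i$ denote the subsequent marks. Since $\sigma$ is one of them,

$$E\lambda(v_{\tau_1})-E\lambda(v_\sigma)=E\sum_{\tau_i<\sigma}k(v_{\tau_i}).$$

At any mark where a coin is tossed,

$$E\big[|k|\,1_{\text{continue}}\big]\le E\min\{|\hat k|,R\}+3u=R\Pr[\text{stop}]+3u.$$

The chain stops only once, and at most $N$ coins are tossed. So the expected sum above is at most $R+3uN$ in absolute value. Together with (3), this gives

$$|\mu(v)-M(s)|\le3\delta+R+3uN+u\le2R.$$

Subtract $M(s)$ from the interval at every state $s$, and from every hidden value. Because $M$ is a martingale, this subtracts $M$ from each of $\mu,\lambda,\mu^\pm,\lambda^\pm$. The exposure is unchanged.

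*The range.* Next clip both endpoints of every shifted interval to $[-5R,5R]$. At any state, this changes the continuation value by at most the expected sum, over later states, of the amounts by which the shifted values $\lambda-M$ lie outside $[-5R,5R]$. The same holds with $\lambda^\pm$ in place of $\lambda$.

At terminal states these amounts are zero. At other states they are at most $|K|1_{\{|K|>2R\}}$, by (4) and $B\le R$. There are two kinds of nonterminal state with $|K|>2R$.

- The state may be unmarked. By Lemma 3(b), such states contribute at most $2\rho u^{37}\exp(-4u)=O(1/u)$ in total.
- The state may be marked without the coin stopping the chain. Then $|\hat k|<R$, so (3) gives $|\hat k-k|\ge|K|/4$. By Chebyshev's inequality, each mark contributes at most $144u^2/|K|\le72u^2/R$. The total is at most $72Nu^2/R=72/u$.

Thus clipping changes $\mu$ and $\mu^\pm$ by $O(1/u)$ at every state.

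*Sampling the intervals.* The function $M$ is not known exactly. Averaging $u^{98}$ fresh runs of the truncated chain gives an estimate $\hat M$ with error at most $u^{-38}$.

On arrival at $s$, draw $\hat M$, store it in the state, and use it in place of $M$ to shift the interval before clipping. The hidden values are still shifted by $M$. At most $u^{37}$ states follow any state, so this changes $\mu$ and $\mu^\pm$ by at most $1/u$.

The resulting game is the required reduction, and its offset query returns a fresh $\hat M$. The procedures above involve a fixed number of nested loops, each of size $u^{O(1)}$. ■

### 3.4 The recursive algorithm

Lemma 5 needs only an estimator that is coarser than the one we are building, so the algorithm can supply it by calling itself. Let $u_*$ be a large absolute constant, chosen below. The algorithm applies to a closed game of range 1.

**ESTIMATE$(v,\varepsilon)$**

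**Step 0: (Initialization)** If $v$ is terminal, return its payoff. If $\varepsilon\ge1$, return 0. Otherwise let $G$ be the game started at $v$ with all payoffs divided by $\varepsilon$. Set $u_0=\max\{u_*,\lceil\varepsilon^{-1/11}\rceil\}$ and $i=0$.

**Step 1: (Shortening)** Apply Lemma 4 to $G$ with $u_0$, giving $G_0$.

**Step 2: (Reduction)** While $u_i\ge u_*$, do the following. Apply Lemma 5 to $G_i$ with $u_i$. Apply Lemma 4 to the result with $u_{i+1}=\lceil u_i^{11/12}\rceil$, giving $G_{i+1}$. Increase $i$ by one.

**Step 3: (Evaluation)** Estimate the initial continuation value of the last game $G_I$ by a random tree. At each terminal state, average independent copies of $\operatorname{clip}(\hat\mu;a,b)$, where $\hat\mu$ has error at most 3. Add the offset from $G_I$ to $G$, multiply by $\varepsilon$, and return the result.

Steps 2 and 3 need estimators of $\mu$ in $G_i$ with a prescribed error $\eta\ge3$. For these we call ESTIMATE at the underlying state of the *original* game with accuracy $(\eta-1)\varepsilon$. We divide the answer by $\varepsilon$ and subtract the offset from $G_i$ to $G$. Each recursive call at least doubles $\varepsilon$, so the recursion terminates.

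**Theorem 6** *There are absolute constants $A$ and $C$ with the following property. Consider any closed game of range 1 and length $T$ whose transitions can be sampled, from any given state, with unit work. For every state $v$ and $0<\varepsilon<1$, ESTIMATE$(v,\varepsilon)$ estimates $\mu(v)$ with root mean square error at most $\varepsilon$, using at most $CT^2\varepsilon^{-A}$ work.*

**Proof.** We use induction on the depth of the recursion.

*Accuracy.* Take $u_*$ so large that for $u\ge u_*$ the integer $u'=\lceil u^{11/12}\rceil$ satisfies

$$5u^{10}\le(u')^{11},\qquad u'\le\min\{u^{12/13},u/2\}.$$

Each $G_i$ then has range $u_i^{11}$ and length $u_i^{37}$. The errors of all the reductions sum to

$$O\Big(\sum_i1/u_i\Big)=O(u_*^{-11/12}).$$

Increase $u_*$ so that this sum is at most $1/10$. By induction on $i$, the estimators supplied to Lemma 5 have the required errors, and every $G_i$ is a $(1/10)$-reduction of $G$. Since $G$ is closed, $X(G_I)\le1/10$.

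At a terminal state of $G_I$,

$$\operatorname{clip}(\hat\mu;a,b)\le\operatorname{clip}(\mu+B;a,b)+\frac{(\hat\mu-\mu)^2}{4B},$$

and a symmetric lower bound holds. The last term has mean at most $9/100$. Replacing every terminal value $\lambda$ by $E\operatorname{clip}(\hat\mu;a,b)$ therefore changes the initial continuation value by at most $X(G_I)+9/100<1/5$.

The range and length of $G_I$ are bounded by absolute constants. A random tree of constant size therefore estimates this modified value with error at most $1/10$. The offset adds at most $1/10$. The total error is less than 1 before multiplication by $\varepsilon$.

*Work.* By an *operation* in $G_i$ we mean a transition of $G_i$ or an offset query from $G_i$ to $G$. Step 3 uses at most $C_*$ operations in $G_I$ and at most $C_*$ recursive calls with accuracy $2\varepsilon$, where $C_*$ is an absolute constant.

By Lemmas 4 and 5, there is an absolute constant $c$ such that one operation in $G_{i+1}$ uses at most $u_i^c$ of each of the following: operations in $G_i$, arithmetic operations, and recursive calls with accuracy $(u_i-1)\varepsilon$.

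Since $u_{j+1}\le u_j^{12/13}$, the total number of each of these at level $i$ is at most

$$C_*\prod_{i\le j<I}u_j^c\le C_*u_i^{13c}. \tag{5}$$

One operation in $G_0$ takes $O(u_0^{12}T^2)$ work.

Let $W(\varepsilon)$ be the worst-case work. Charge trivial calls to their caller, so that $W(\varepsilon)=0$ for $\varepsilon\ge1$. For absolute constants $C_1$ and $c_1$, and for $\varepsilon<1$,

$$W(\varepsilon)\le C_1T^2\varepsilon^{-c_1}+C_*W(2\varepsilon)+C_*\sum_{i<I}u_i^{13c}\,W\big((u_i-1)\varepsilon\big).$$

The $u_i$ are distinct integers greater than 2. Choose $A\ge c_1$ so large that

$$C_*\Big(2^{-A}+\sum_{u\ge3}u^{13c}(u-1)^{-A}\Big)\le\frac12 .$$

Induction then gives $W(\varepsilon)\le2C_1T^2\varepsilon^{-A}$. ■

Clipping the estimate gives the game value $\lambda(v)$ with the same error bound.

**Corollary 7** *Consider a $T$-stage optimal stopping problem with payoffs $g_t(h_t)\in[-1,1]$ and a simulator as in (B1). For $0<\varepsilon<1$, a randomized stopping rule with expected payoff within $\varepsilon$ of optimal can be executed with $O(T^{A+3}\varepsilon^{-A})$ work.*

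**Proof.** At each stage $t<T$, estimate the continuation value $\mu$ with error $\varepsilon/T$, and stop if $g_t\ge\hat\mu$. A wrong decision loses $|g_t-\mu|\le|\hat\mu-\mu|$. The loss of the rule is the expected sum of these losses. ■

We now return to the linear programs of Section 2.

**Theorem 8** *Assume (B1)–(B4), and let $0<\varepsilon<\Lambda$. There is a feasible, nonanticipative, randomized policy whose expected cost is within $\varepsilon$ of the optimal value of $[LP_1]$. Along any scenario it uses $(T\Lambda/\varepsilon)^{O(1)}$ work and solves $T$ stage problems, each with $O(T^2\Lambda/\varepsilon)$ cuts. The exponent is an absolute constant.*

**Proof.** Put $J=\lceil8T^2\Lambda/\varepsilon\rceil$ and $\eta=\varepsilon/(4T\sqrt J)$. No estimate is needed if $t=T$ or $\underline x_t=\overline x_t$.

At any other stage, divide $[\underline x_t,\overline x_t]$ into $J$ equal intervals. Use Lemma 1 and Theorem 6 to estimate the right derivative of $\mathcal Q_{t+1}(\cdot,h_t)$ at each left endpoint, with error $\eta$. The largest absolute deviation among these estimates has mean at most $\sqrt J\eta$.

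Replace the estimates by their running maxima. The true slopes are nondecreasing, so this does not increase the largest deviation. Integrating the new slopes from $\underline x_t$ gives a convex function $\hat{\mathcal Q}$ with at most $J$ pieces. The true slopes lie in $[-T\Lambda,T\Lambda]$, so

$$E\sup_x\big|\hat{\mathcal Q}(x)-\mathcal Q_{t+1}(x,h_t)+\mathcal Q_{t+1}(\underline x_t,h_t)\big|\le\sqrt J\eta+\frac{2T\Lambda}{J}\le\frac{\varepsilon}{2T}.$$

Solve $[LP_t]$ with $\hat{\mathcal Q}$ in place of $\mathcal Q_{t+1}$. This problem is feasible by (B4). Its solution is suboptimal in the true $[LP_t]$ by at most $\varepsilon/T$ in conditional expectation. By the dynamic programming equations, the excess cost of the policy is the expected sum of these amounts. ■

## 4 Discussion

The analysis in [14] rests on the fact that only finitely many distinct cuts can be generated. With arbitrary continuous data no history need recur, and that argument is unavailable. Lemma 3 supplies a different kind of finiteness. At a given accuracy, the bounds on the marginal value of storage need to be enforced at only a bounded number of stages, whatever the horizon.

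**Remark 4.1:** The proof of Lemma 3 uses fresh continuations and the actual continuation for different purposes. The fresh ones make the marks conditionally independent of the future, so the thinned chain is again a game. The actual one is used only to count marks, which is legitimate because it has the same conditional distribution.

**Remark 4.2:** It is essential to our proof that Lemma 5 reduces the range by a power. If it only halved the range, the product in (5) would have logarithmically many comparable factors and would not be polynomial. It also matters that the recursive calls go to the original game. Their costs then add across levels, and the factor $T^2$ is paid only once.

**Remark 4.3:** The exponent $A$ is enormous, mainly because of the random tree in Step 3. Theorems 6 and 8 classify the problems as polynomially solvable but do not give a practical method. The cuts in Theorem 8 are statistical estimates and, unlike Benders cuts, do not give deterministic lower bounds.

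**Remark 4.4:** Assumption (B1) requires a simulator that can be restarted from a given history. A collection of independent historical trajectories does not provide this. The dimension and memory of the process affect our bounds only through the cost of simulating it and evaluating its data.

**Remark 4.5:** The storage model includes uncapacitated single-item inventory control with bounded stock and demands, and price-taking storage with a bid–ask spread. It does not include turbine limits, trading costs with further breakpoints, or several reservoirs. In those cases the marginal value at one storage level depends on marginal values at other levels, so Lemma 1 no longer applies. We do not know whether the polynomial bound extends to a single reservoir with a rate limit.
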